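\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\eps}{\varepsilon}

\title{Optimal Approximation of the Most Probable Latent Pathway in
Interval-Censored Multistate Transition Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a multistate process is seen only at visit times, a natural summary of what happened between two visits is the sequence of states with the largest posterior probability. Existing methods for finding this sequence compare a supplied list of candidates or use a search with no known polynomial bound. We determine the complexity of the problem for continuous-time Markov models. Finding the most probable pathway is NP-hard, even in progressive models observed over an arbitrarily short interval. Nevertheless, for every transition graph, a deterministic algorithm finds a pathway whose posterior probability is at least $1-\eps$ times the maximum, however small that maximum is. Let $n$ be the input size and let $\Lambda$ be the largest exit rate multiplied by the interval length. The running time is
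\[
\poly(n,\Lambda)\,(1/\eps)^{O(\kappa)},
\qquad
\kappa=\left\lceil\frac{\log(1/\eps)}{\log\{2+\log(1/\eps)/\Lambda\}}\right\rceil .
\]
Under the exponential time hypothesis, the exponent $\kappa$ is optimal up to a constant factor over the whole range from bounded $\Lambda$ to unrestricted $\Lambda$. In particular, there is then no fully polynomial approximation scheme. The algorithm also ranks the leading pathways, and it certifies the exact maximizer when the two best pathways are separated.
\end{abstract}

\section{Introduction}

Multistate models describe a disease as movement among finitely many stages. They are usually fitted to panel data, in which the stage is recorded at occasional visits \citep{kl,jackson}. Once a continuous-time Markov chain (CTMC) has been fitted, one wants to know which stages a particular patient passed through between two visits. \citet{zhu} calls this sequence the latent clinical pathway and gives a uniformization recursion for the posterior probability of any specified pathway. The maximum a posteriori (MAP) pathway is then chosen from a list supplied by the analyst. Such a list can rarely be complete. A progressive model may have exponentially many pathways, a model with return transitions may have infinitely many, and models with more than one hundred states are in use \citep{liu}.

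For discrete-time trajectories, the Viterbi algorithm solves the corresponding problem in polynomial time. It does not carry over, because integrating out the sojourn times couples all the states of a pathway. \citet{perkins} studied the different problem in which the sojourn times are maximized over. \citet{levin} posed the problem considered here and solved it exactly by enumerating non-dominated sequences. Their method was extended to hidden Markov models by \citet{grinberg} and \citet{liu}. The latter authors note that it is known to terminate but has no easy complexity analysis. Hardness results for the most probable output of a hidden Markov model \citep{lyngso} rely on many hidden states sharing a label, which does not happen here. We know of no earlier hardness result or relative-error approximation scheme for the MAP pathway of a CTMC.

We prove three main results. First, the MAP pathway can be approximated to any fixed relative accuracy in polynomial time, with no candidate list and no restriction on the transition graph. Second, exact decoding is NP-hard, so an exact polynomial-time analogue of the Viterbi algorithm would imply $\mathrm P=\mathrm{NP}$. Third, the dependence of our algorithm on the accuracy is optimal under the exponential time hypothesis (ETH). Apart from polynomial factors, the cost of relative error $\eps$ is $(1/\eps)^{\Theta(\log(1/\eps))}$ in general. It is $(1/\eps)^{\Theta(\log(1/\eps)/\log\log(1/\eps))}$ when the exit rates and the interval length are bounded.

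Several tools come from earlier work. Exponential tilting is the basis of the saddlepoint method \citep{daniels}. Matching power sums to approximate sums of independent variables is due to \citet{dp}, and a Fourier version was developed by \citet{dks}. Dynamic programming over rounded moments or transforms gives additive-error schemes in stochastic optimization \citep{ld,de}. Separating a few large summands from many small ones is the critical-index idea of \citet{servedio}, which \citet{de} also uses. We combine these tools to obtain relative error with the optimal exponent. The lower bound uses the standard grouping of clauses into large blocks \citep[Chapter~14]{cygan} and a determinant expansion from the theory of total positivity \citep{karlin}. Its new ingredient is an encoding of constraints in the posterior covariance of the sojourn times.

Section~\ref{sec:model} defines the decoding problem and Section~\ref{sec:method} describes the algorithm. Section~\ref{sec:theory} states the results and Section~\ref{sec:discussion} discusses their scope. All proofs are in the Supplementary Material, which follows the main text.

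\section{Model Setup}\label{sec:model}

\subsection{Continuous-time multistate transition model}

Consider a time-homogeneous CTMC on $\{1,\ldots,S\}$ with generator $Q=(q_{rs})$ and exit rates $q_r=-q_{rr}$. In a regression model, $Q$ is the fitted generator for one subject on one interval. The chain is observed in state $a$ at time $0$ and in state $b$ at time $t$, where $P_{ab}(t)=[e^{Qt}]_{ab}>0$. Put
\[
\Lambda=t\max_r q_r ,
\]
and assume $\Lambda>0$. This is the mean number of uniformization events in the interval at the smallest valid uniformization rate. Replacing $Q$ by $tQ$, we take $t=1$ from now on. The model is \emph{progressive} if its transition graph has no directed cycle.

\subsection{Latent pathway decoding}

A \emph{pathway} is a sequence $\omega=(s_0,\ldots,s_m)$ with $s_0=a$, $s_m=b$ and $q_{s_{j-1}s_j}>0$ for $1\le j\le m$. Its length is $m$, and its $m+1$ entries are called \emph{sojourns}. The probability that the chain started at $a$ passes through exactly these states during the interval is
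\begin{equation}\label{eq:p}
p(\omega)=W(\omega)F(\omega),\quad
W(\omega)=\prod_{j=1}^m q_{s_{j-1}s_j},\quad
F(\omega)=\int \exp\Big(-\sum_{j=0}^m q_{s_j}\tau_j\Big)\,d\tau_1\cdots d\tau_m .
\end{equation}
The integral is over the simplex $\tau_j\ge0$, $\sum_{j=0}^m\tau_j=1$. Equivalently, $F(\omega)$ is the value at $1$ of the convolution of the functions $u\mapsto e^{-q_{s_j}u}$ on $[0,\infty)$.

The posterior probability of $\omega$ is $p(\omega)/P_{ab}(1)$, so relative guarantees for $p$ are also relative guarantees for the posterior. Write $p_{(1)}\ge p_{(2)}\ge\cdots$ for the ordered probabilities of all pathways. \emph{Decoding with accuracy $\eps$} means finding a pathway with $p(\omega)\ge(1-\eps)p_{(1)}$.

We write $\log$ for the binary logarithm and $\ln$ for the natural logarithm. Without loss of generality, $\eps=2^{-L}$ for an integer $L\ge1$. Define
\begin{equation}\label{eq:kappa}
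\kappa=\kappa(\Lambda,L)=\left\lceil \frac{L}{\log(2+L/\Lambda)}\right\rceil\le L .
\end{equation}

\section{Deterministic Pathway Decoding Algorithm}\label{sec:method}

\subsection{Uniformization and tilting representations}

Let $\tau$ be uniformly distributed on the simplex, and let $h_k$ be the complete homogeneous symmetric polynomial of degree $k$. For $x\in\mathbb R^{m+1}$, the formula for Dirichlet moments gives
\begin{equation}\label{eq:G}
G(x):=E e^{x^\top\tau}=\sum_{k=0}^\infty\frac{m!}{(m+k)!}\,h_k(x),
\end{equation}
where the $k$th term equals $E(x^\top\tau)^k/k!$. By Equation~\eqref{eq:p},
\begin{equation}\label{eq:unif}
p(\omega)=\frac{e^{-\Lambda}}{m!}\,W(\omega)\,G(x),
\qquad x_j=\Lambda-q_{s_j}\in[0,\Lambda].
\end{equation}
This is the uniformization formula of \citet{zhu} in closed form, with $k$ counting the self-transitions.

A second representation is better suited to large $\Lambda$. Let $E_0,E_1,\ldots$ be independent standard exponential variables. For a finite list $\alpha$ of positive numbers, let $\psi_\alpha$ be the density of $\sum_j\alpha_j(E_j-1)$. Take $\sigma>0$ and a real $z$ with $z+q_{s_j}>0$ for all $j$, and put $\theta_r=1/(z+q_r)$. Since $e^{-q_ru}=e^{zu}e^{-u/\theta_r}$,
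\begin{equation}\label{eq:tilt}
p(\omega)=\frac{e^z}{\sigma}\,V(\omega)\,
\psi_\alpha\Big(\frac1\sigma-\sum_{j=0}^m\alpha_j\Big),
\qquad
V(\omega)=W(\omega)\prod_{j=0}^m\theta_{s_j},
\qquad
\alpha_j=\frac{\theta_{s_j}}\sigma .
\end{equation}

In both representations, $p$ is the product of a weight that multiplies along the pathway and a factor that does not. The algorithm records a short additive \emph{signature} that nearly determines the second factor. It then maximizes the weight exactly among pathways with the same signature.

\subsection{Signature recursion}\label{sec:recursion}

Suppose that $J$ pathways are requested. Put $M=\lfloor2\Lambda\rfloor+JS$, or $M=S-1$ if the model is progressive. Put $\delta=2^{-2L-C_0}$, where $C_0$ is a sufficiently large absolute integer constant.

A \emph{configuration} specifies a set of retained states, a weight $V$, a signature $u(r)$ for each retained state, and a set of admissible signatures. The signature of a sequence is the sum of the signatures of its sojourns. In each configuration below, every prefix of a sequence with an admissible signature also has an admissible signature.

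For $0\le j\le M$, a state $r$ and an admissible $u$, we keep a list $\mathcal L_j(r,u)$ of at most $J$ sequences of retained states. These sequences run from $a$ to $r$ and have length $j$ and signature $u$. Start with $\mathcal L_0(a,u(a))=\{(a)\}$ if $a$ is retained and $u(a)$ is admissible, and with all other lists empty. Then compute
\begin{equation}\label{eq:dp}
\mathcal L_{j+1}(s,u)=\operatorname{Top}_J
\big\{(\omega,s):\ \omega\in\mathcal L_j(r,u'),\ q_{rs}>0,\ u'+u(s)=u\big\}.
\end{equation}
Here $\operatorname{Top}_J$ keeps the $J$ sequences of largest weight, breaking ties arbitrarily. The \emph{candidates} are the distinct members of all lists $\mathcal L_j(b,u)$ over all configurations. The algorithm computes $\ln p$ to within $\eps/4$ for each candidate and returns the best $J$ in order.

\subsection{\texorpdfstring{Configurations when $\Lambda>L$}{Configurations for large rates}}\label{sec:large}

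Let $D=7\log(1/\delta)$. There is one configuration for each triple $(z,\sigma,\eta)$, chosen as follows. The tilt $z$ belongs to
\[
\{1-q_r+i\delta:\ 1\le r\le S,\ i=0,1,\ldots,M/\delta\},
\]
and the retained states are those with $z+q_r>0$. The scale $\sigma$ is a power of two between $(4M+4)^{-1/2}$ and $1$. Write $\alpha(r)=\theta_r/\sigma$. The threshold $\eta$ is either $\delta$ or one of the values $\alpha(r)$ in $(\delta,1]$. The weight is the quantity $V$ in Equation~\eqref{eq:tilt}.

Call $r$ \emph{slow} if $\alpha(r)>\eta$, and \emph{fast} otherwise. A signature consists of integers $u_1,\ldots,u_D$ and a multiset of integer tokens. Multisets are added by pooling their elements. Every retained state has
\[
u_1(r)=\lfloor (M+1)\alpha(r)/\delta\rfloor .
\]
A slow state has the single token $\lfloor\alpha(r)/\delta^3\rfloor$, and $u_k(r)=0$ for $k\ge2$. A fast state has no token, and
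\[
u_2(r)=\left\lfloor\frac{M+1}{\delta}\Big(\frac{\alpha(r)}\eta\Big)^2\right\rfloor,
\qquad
u_k(r)=\left\lfloor\frac1{\delta^{12}}\Big(\frac{\alpha(r)}\eta\Big)^k\right\rfloor
\quad(3\le k\le D).
\]
A signature is admissible if it has fewer than $D$ tokens, each at most $\delta^{-3}$, and
\begin{equation}\label{eq:admissible}
u_1\le\frac{M+1}{\delta\sigma},\qquad
u_2\le\frac{M+1}{\delta^3},\qquad
u_k\le\delta^{-14}\quad(3\le k\le D).
\end{equation}
Only two coordinates have a range that grows with $M$. This is why the degree of the polynomial in the running time does not depend on $\eps$.

\subsection{\texorpdfstring{Configurations when $\Lambda\le L$}{Configurations for small rates}}\label{sec:small}

Let $\nu=16^L/\delta$, and let $D$ be the least positive integer with $(3\Lambda/D)^D\le\delta$. There are two configurations. Both retain all states and use the weight $V=W$. In the first, $u(r)=\lfloor(\Lambda-q_r)/\delta\rfloor$ and every signature is admissible. In the second,
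\[
u(r)=\big(\lfloor\nu^2(1-q_r/\Lambda)^k\rfloor\big)_{k=1}^D ,
\]
and a signature is admissible if all its coordinates are at most $\nu^3$.

\section{Theoretical Properties}\label{sec:theory}

The results fall into two groups. The first bounds the error and the cost of the algorithm. The second gives lower bounds that apply to every deterministic algorithm.

\subsection{Conditions}

The entries of $Q$ are rational, $n$ is the number of bits in the input, and running times count bit operations. No other condition on the model is needed. The ETH is used only in Theorem~\ref{thm:eth}, in the following form: for some $c_0>0$, no deterministic algorithm decides the satisfiability of 3-CNF formulas with $N$ clauses in time $O(2^{c_0N})$. By the sparsification lemma, this is equivalent to the usual form in terms of the number of variables \citep{ipz}.

\subsection{Decoding algorithm theory}

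\begin{theorem}[Approximation of the leading pathways]\label{thm:upper}
For every generator, every $J\ge1$ and every $\eps=2^{-L}$, the algorithm of Section~\ref{sec:method} returns distinct pathways $\hat\omega_1,\ldots,\hat\omega_J$, or all pathways if there are fewer than $J$, such that
\[
p(\hat\omega_i)\ge(1-\eps)\,p_{(i)}\qquad\text{for each }i .
\]
Its running time is $\poly(n,\Lambda,J)\,(1/\eps)^{O(\kappa)}$, where the polynomial and the implied constant are absolute. For progressive models, the polynomial does not involve $\Lambda$.
\end{theorem}

Some dependence on $\Lambda$ is needed just to write down the answer. In the two-state model with both intensities equal to $\Lambda$, the number of transitions is Poisson, so the MAP pathway has length $\Lambda+O(1)$.

\begin{corollary}[Certified exact decoding]\label{cor:exact}
Suppose that $\Delta=1-p_{(2)}/p_{(1)}>0$. Without knowledge of $\Delta$, the MAP pathway can be found and certified in time $\poly(n,\Lambda)\,(2/\Delta)^{O(\log(2/\Delta))}$.
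\end{corollary}

\subsection{Computational complexity}

\begin{theorem}[Hardness of exact decoding]\label{thm:np}
Fix any rational $\bar\Lambda>0$ and consider progressive models with $\Lambda\le\bar\Lambda$. Finding a MAP pathway is NP-hard. Unless $\mathrm{FPT}=\mathrm{W}[1]$, no algorithm decodes these models with accuracy $\eps$ in time $\poly(n,1/\eps)$.
\end{theorem}

\begin{theorem}[Optimality of the exponent]\label{thm:eth}
Let $(\Lambda_L)_{L\ge1}$ be positive rationals, computable in time $\poly(L)$, with $\Lambda_L\le L$ and $\Lambda_L\le\Lambda_{L+1}\le2\Lambda_L$. Under the ETH, no algorithm that is given $L$ and a progressive model with $\Lambda\le\Lambda_L$ can decode it with accuracy $\eps=2^{-L}$ in time
\[
\poly(n)\,(1/\eps)^{o(\kappa(\Lambda_L,L))},\qquad L\to\infty .
\]
\end{theorem}

Taking $\Lambda_L=L$ shows that the exponent $\log(1/\eps)$ is optimal for unrestricted models. Taking $\Lambda_L$ constant shows that $\log(1/\eps)/\log\log(1/\eps)$ is optimal for bounded $\Lambda$. The bounds also match in the intermediate regimes.

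The hard models have a simple form. They consist of successive choices among parallel progressive routes, together with one competing absorbing state. Each choice is an enlarged version of the competing-pathway scenario of \citet{zhu}.

\section{Discussion}\label{sec:discussion}

Evaluating one pathway and finding the best pathway differ in complexity. The reason is that the sojourn times must add up to the length of the interval, which makes distant choices along a pathway interact. At accuracy $2^{-L}$, this interaction carries on the order of $\kappa$ numbers of $L$ bits each. The algorithm shows that no more information than this is needed. The lower bound shows that this much information can encode arbitrary constraints.

Given the states at the visits, different intervals are independent, so the results apply to each interval of a panel. They allow covariates that change at visit times. The guarantees concern the posterior under the supplied generator and do not account for estimation error.

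We have not optimized the constants or implemented the algorithm, and we do not claim that it is faster than enumeration on small models. The lower bounds are worst-case statements and depend on the stated complexity assumptions. We have not treated intensities that vary within an interval, or compressed output for recurrent models with very large $\Lambda$.

\section*{Supplementary Material}

Section~\ref{s:basic} treats the evaluation and the length of pathways. Sections~\ref{s:density} and~\ref{s:upper} prove Theorem~\ref{thm:upper} and Corollary~\ref{cor:exact}. Section~\ref{s:cov} bounds the eigenvalues of a posterior covariance matrix, Section~\ref{s:embed} constructs the hard models, and Section~\ref{s:lower} proves Theorems~\ref{thm:np} and~\ref{thm:eth}. The letter $C$ denotes an absolute constant that may change between occurrences.

\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
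\renewcommand{\theHsection}{S\arabic{section}}

\section{Posterior Pathway Probabilities}\label{s:basic}

\begin{lemma}[Evaluation]\label{lem:eval}
For a pathway of length $m$, the value $\ln p(\omega)$ can be computed to within $2^{-L}$ in time $\poly(n,m,L)$.
\end{lemma}

\begin{proof}
The convolution that defines $F$ has Laplace transform $\prod_j(z+q_{s_j})^{-1}$. Partial fractions give $F=\sum_q c_qe^{-q}$, where $q$ runs over the distinct exit rates on $\omega$ and the rationals $c_q$ are computable in polynomial time.

Let $q_*$ be the smallest of these rates, and fix a sojourn with that rate. Restrict the integral in Equation~\eqref{eq:p} to the region where the other $m$ sojourn times total at most $1/(1+\Lambda)$. This gives
\[
\sum_qc_qe^{-(q-q_*)}=e^{q_*}F\ge \frac{1}{e\,(1+\Lambda)^{m}\,m!}\ge2^{-\poly(n,m)}.
\]
It therefore suffices to compute each $e^{-(q-q_*)}\in(0,1]$ to $\poly(n,m,L)$ binary places.
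\end{proof}

\begin{lemma}[Length of the leading pathways]\label{lem:length}
If a pathway has length $m>2\Lambda+JS$, then at least $J$ pathways have strictly larger probability.
\end{lemma}

\begin{proof}
Consider $j+1$ rates in $[0,\Lambda]$, where $j-1>\Lambda$, and delete one rate $q$. Let $q'$ be the vector of the remaining $j$ rates, and let $f$ be the convolution of their exponential functions. For $0<u\le1$,
\[
f(u)=\frac{u^{j-1}}{(j-1)!}\,Ee^{-u\,q'^\top\tau}
\le u^{j-1}e^{\Lambda(1-u)}f(1)
\le e^{-(j-1-\Lambda)(1-u)}f(1).
\]
Hence $\int_0^1f(u)e^{-q(1-u)}\,du\le f(1)/(j-1-\Lambda)$. Deleting a rate thus multiplies $F$ by at least $j-1-\Lambda$.

Now let $m>2\Lambda+S$. Two of $s_0,\ldots,s_S$ coincide. Removing the cycle between them gives a pathway with $i$ fewer transitions, where $1\le i\le S$. This divides $W$ by at most $\Lambda^i$ and multiplies $F$ by at least $(m-S-\Lambda)^i>\Lambda^i$. So $p$ strictly increases. If $m>2\Lambda+JS$, the step can be applied $J$ times in succession.
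\end{proof}

\section{Approximation of the Tilted Density}\label{s:density}

Convolution preserves log-concavity, so every $\psi_\alpha$ is log-concave. We use the following published fact: a log-concave density $f$ on $\mathbb R$ with mean $0$ and variance $1$ satisfies $f\le1$ and $f(0)\ge1/8$ \citep[Lemma~5.5]{lv}.

\begin{lemma}[Regularity at the mean]\label{lem:lc}
A log-concave density $f$ with mean $0$ and variance $s^2$ satisfies $f(0)\ge1/(8s)$ and
\[
|f(v)-f(0)|\le128\,|v|/s^2\qquad(v\in\mathbb R).
\]
\end{lemma}

\begin{proof}
By scaling, take $s=1$. Let $Y$ have density $f$, and put $v_0=1/128$. Since $f\le1$, we have $E|Y|\ge1/4$, so $EY^+\ge1/8$. The Cauchy--Schwarz inequality gives $P(Y>0)\ge1/64$, and hence $P(Y>v_0)\ge v_0$.

If $f(v_0)<f(0)/e$, log-concavity would give $f(v)\le e^{-v/v_0}$ for $v\ge v_0$, and so $P(Y>v_0)\le v_0/e$. Therefore $f(v_0)\ge f(0)/e$. In the same way, $f(-v_0)\ge f(0)/e$. Concavity now gives $|\ln f(v)-\ln f(0)|\le|v|/v_0$ for $|v|\le v_0$. Since $f\le1$, the claimed bound follows for these $v$. For $|v|>v_0$, it follows from $0\le f\le1$.
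\end{proof}

\begin{lemma}[Stability of the tilted density]\label{lem:stable}
Let $\delta$ be a sufficiently small power of two, let $D=7\log(1/\delta)$, and let $\delta\le\eta\le1$. Let $\alpha$ and $\beta$ be finite lists of positive numbers with $1/4\le\sum_j\alpha_j^2\le1$. Assume the following.
\begin{enumerate}
\item[(i)] Either $\eta=\delta$, or at least $D$ entries of $\alpha$ are at least $\eta$.
\item[(ii)] The entries of $\alpha$ above $\eta$ can be paired with the entries of $\beta$ above $\eta$, in fewer than $D$ pairs, so that paired entries differ by at most $\delta^3$.
\item[(iii)] For $2\le k\le D$,
\[
\Big|\sum_{\alpha_j\le\eta}(\alpha_j/\eta)^k-\sum_{\beta_j\le\eta}(\beta_j/\eta)^k\Big|\le\delta .
\]
\end{enumerate}
Then $\psi_\beta(v')\ge(1-C\sqrt\delta)\,\psi_\alpha(v)$ whenever $|v|,|v'|\le3\delta$.
\end{lemma}

\begin{proof}
By (ii) and (iii), the variances $\sum\alpha_j^2$ and $\sum\beta_j^2$ differ by at most $3D\delta^3+\delta\le2\delta$. Thus $1/8\le\sum\beta_j^2\le2$.

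The characteristic function of $\psi_\alpha$ is $\varphi_\alpha(y)=\exp\sum_j\chi(\alpha_jy)$, where $\chi(w)=-\mathrm iw-\ln(1-\mathrm iw)$. For real $w$, we have $\operatorname{Re}\chi(w)\le0$ and $|\chi'(w)|=|w|/|1-\mathrm iw|\le1$. For $|w|<1$, we have $\chi(w)=\sum_{k\ge2}(\mathrm iw)^k/k$.

Let $|y|\le y_0:=1/(2\eta)$, and compare the exponents of $\varphi_\alpha(y)$ and $\varphi_\beta(y)$. The paired entries contribute a difference of at most $D\delta^3y_0\le\delta$. Expand $\chi$ for the other entries. By (iii), the terms of degree at most $D$ contribute at most $\delta\sum_{k\ge2}2^{-k}\le\delta$. The remaining terms contribute at most
\[
\sum_{k>D}2^{-k}\,\frac{\sum\alpha_j^2+\sum\beta_j^2}{\eta^2}\le3\cdot2^{-D}\delta^{-2}\le\delta .
\]
The exponential function is $1$-Lipschitz on the left half-plane, so
\begin{equation}\label{eq:lowfreq}
|\varphi_\alpha(y)-\varphi_\beta(y)|\le3\delta\qquad(|y|\le y_0).
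\end{equation}

Suppose that $\eta>\delta$. The modulus $|\varphi_\alpha(y)|=\prod_j(1+\alpha_j^2y^2)^{-1/2}$ decreases in $|y|$, and so does $|\varphi_\beta(y)|$. By (i), $|\varphi_\alpha(y_0)|\le(5/4)^{-D/2}\le\delta$. Equation~\eqref{eq:lowfreq} then gives $|\varphi_\beta(y_0)|\le4\delta$. Hence $|\varphi_\alpha-\varphi_\beta|\le5\delta$ everywhere. If instead $\eta=\delta$, then $y_0=1/(2\delta)$. In both cases, $|\varphi_\alpha(y)-\varphi_\beta(y)|\le5\delta$ for $|y|\le1/(2\delta)$.

Let $Z$ be standard normal. Fourier inversion gives
\[
\big|E\psi_\alpha(\sqrt\delta Z)-E\psi_\beta(\sqrt\delta Z)\big|
\le\frac{5\delta}{2\pi}\int_{\mathbb R} e^{-\delta y^2/2}\,dy
+\frac1\pi\int_{|y|>1/(2\delta)}e^{-\delta y^2/2}\,dy
\le C\sqrt\delta .
\]
By Lemma~\ref{lem:lc}, both $E\psi_\alpha(\sqrt\delta Z)$ and $\psi_\alpha(v)$ are within $C\sqrt\delta$ of $\psi_\alpha(0)$. The same holds for $\beta$ and $v'$. Thus $|\psi_\alpha(v)-\psi_\beta(v')|\le C\sqrt\delta$. Finally, Lemma~\ref{lem:lc} gives $\psi_\alpha(v)\ge1/8-C\delta\ge1/16$, which turns this into a relative bound.
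\end{proof}

\section{Accuracy and Cost of the Decoding Algorithm}\label{s:upper}

\begin{lemma}[Sufficiency of the signatures]\label{lem:signature}
For every pathway $\omega$ of length $m\le M$, there is a configuration with the following properties. All states of $\omega$ are retained, its signature is admissible, and every pathway $\omega'$ with the same length and signature satisfies
\begin{equation}\label{eq:suff}
\frac{p(\omega')}{V(\omega')}\ge\Big(1-\frac\eps2\Big)\frac{p(\omega)}{V(\omega)} .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Case $\Lambda>L$.} Let $q_*=\min_jq_{s_j}$. There is a unique $z_*>-q_*$ for which the numbers $\theta_j^*=1/(z_*+q_{s_j})$ sum to $1$. It satisfies $1\le z_*+q_*\le m+1$. Hence the grid of tilts contains some $z\in[z_*,z_*+\delta]$, and
\[
\theta_{s_j}\le\theta_j^*\le(1+\delta)\theta_{s_j}.
\]
Put $\mu=\sum_j\theta_{s_j}$ and $\sigma_0^2=\sum_j\theta_{s_j}^2$. Then $1/2\le\mu\le1$, so $(4M+4)^{-1/2}\le\sigma_0\le1$. Moreover,
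\[
0\le1-\mu=(z-z_*)\sum_j\theta_{s_j}\theta_j^*\le2\delta\sigma_0^2 .
\]
Let $\sigma$ be the power of two in $[\sigma_0,2\sigma_0)$, and put $\alpha_j=\theta_{s_j}/\sigma$. Then $1/4\le\sum\alpha_j^2\le1$, and $v:=1/\sigma-\sum\alpha_j$ lies in $[0,2\delta]$.

Let $\eta$ be the larger of $\delta$ and the $D$th largest entry of $\alpha$. If $\alpha$ has fewer than $D$ entries, let $\eta=\delta$. Then condition (i) of Lemma~\ref{lem:stable} holds, and $\omega$ has fewer than $D$ slow sojourns. We also have $\alpha_j\le1$, $\sum\alpha_j\le1/\sigma$, and $\sum_{\alpha_j\le\eta}(\alpha_j/\eta)^k\le\delta^{-2}$ for $k\ge2$. So the signature of $\omega$ is admissible.

Let $\omega'$ have the same length and signature, and let $\beta$ be its list. Equality of the tokens gives condition (ii). Equality of $u_1$ gives $|\sum\alpha_j-\sum\beta_j|\le\delta$, so $v':=1/\sigma-\sum\beta_j$ satisfies $|v'|\le3\delta$. Equality of $u_2$ gives (iii) for $k=2$. In particular, $\sum_{\beta_j\le\eta}(\beta_j/\eta)^2\le2\delta^{-2}$.

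For $k\ge3$ and $0<w\le1$, rounding $w^k$ down to a multiple of $\delta^{12}$ loses at most
\[
\min(\delta^{12},w^3)\le(\delta^{12})^{1/3}(w^3)^{2/3}=\delta^4w^2 .
\]
The total loss along either pathway is therefore at most $2\delta^2\le\delta$, whatever its length. Equality of $u_k$ thus gives (iii) for $k\ge3$. Lemma~\ref{lem:stable} and Equation~\eqref{eq:tilt} now give Equation~\eqref{eq:suff}, because $C\sqrt\delta\le\eps/2$ when $C_0$ is large.

\emph{Case $\Lambda\le L$.} Let $x$ and $x'$ be the vectors in Equation~\eqref{eq:unif} for $\omega$ and $\omega'$. It suffices to prove $G(x')\ge(1-2\delta)G(x)$. Both $\Lambda e^\Lambda$ and $\Lambda^2e^\Lambda$ are at most $16^L=\delta\nu$.

If $m+1\ge\nu$, use the first configuration. Let $\bar x$ be the average of the entries of $x$. The variable $x^\top\tau$ lies in $[0,\Lambda]$, has mean $\bar x$, and has variance
\[
\frac{\sum_j(x_j-\bar x)^2}{(m+1)(m+2)}\le\frac{\Lambda^2}\nu .
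\]
Taylor's theorem gives $1\le e^{-\bar x}G(x)\le1+\delta$, and the same holds for $x'$. Equal signatures imply $|\bar x-\bar x'|\le\delta$. Hence $G(x')/G(x)\ge e^{-\delta}/(1+\delta)\ge1-2\delta$.

If $m+1<\nu$, use the second configuration, in which the signature of $\omega$ is admissible. The power sums $P_l=\sum_j(x_j/\Lambda)^l$ lie in $[0,m+1]$. For $l\le D$, they differ from those of $x'/\Lambda$ by at most $(m+1)/\nu^2\le1/\nu$. The identity
\[
\sum_{k\ge0}h_k(x/\Lambda)\,w^k=\exp\sum_{l\ge1}P_lw^l/l
\]
expresses $h_k$ as a polynomial in $P_1,\ldots,P_k$ with nonnegative coefficients, and shows that $\partial h_k/\partial P_l=h_{k-l}/l$. On the box $[0,m+1]^k$, this derivative is at most $\binom{m+k-l}{m}\le\binom{m+k}m$. The terms with $k\le D$ in Equation~\eqref{eq:G} therefore differ in total by at most
\[
\sum_{k\le D}\frac{m!\,\Lambda^k}{(m+k)!}\cdot\frac k\nu\binom{m+k}m
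\le\frac{\Lambda e^\Lambda}\nu\le\delta .
\]
Since $D>3\Lambda$, each of the two tails lies between $0$ and $\sum_{k>D}\Lambda^k/k!\le(e\Lambda/D)^D\le\delta$. Thus $G(x')\ge G(x)-2\delta$. As $G(x)\ge1$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Appending $s$ to a sequence that ends in $r$ multiplies its weight by a positive factor depending only on $(r,s)$. Induction in Equation~\eqref{eq:dp} therefore shows that every sequence with an admissible signature and length at most $M$ satisfies one of two alternatives. Either it belongs to its list, or that list contains $J$ sequences of at least the same weight.

The $J$ most probable pathways have length at most $M$, by Lemma~\ref{lem:length} or because the model is progressive. Let $\omega$ be one of them. By Lemma~\ref{lem:signature}, either $\omega$ is a candidate, or there are $J$ candidates of probability at least $(1-\eps/2)p(\omega)$. Applying this to the $i$ most probable pathways shows that at least $i$ candidates have probability at least $(1-\eps/2)p_{(i)}$. Sorting by values of $\ln p$ that are correct to within $\eps/4$ gives
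\[
p(\hat\omega_i)\ge e^{-\eps/2}(1-\eps/2)\,p_{(i)}\ge(1-\eps)\,p_{(i)} .
\]

It remains to bound the cost. We have $\log(1/\delta)=O(L)$. All weights are rationals with $\poly(n,M,L)$ bits, and candidates are evaluated by Lemma~\ref{lem:eval}.

If $\Lambda>L$, there are $\poly(S,M)/\delta$ configurations. By Equation~\eqref{eq:admissible} and the bound on the tokens, each has at most $(M+1)^{5/2}\delta^{-O(D)}$ admissible signatures. Here $D=O(L)$ and $\kappa\ge L/2$, so $\delta^{-O(D)}=2^{O(L\kappa)}$.

If $\Lambda\le L$, at most $1+(M+1)L/\delta$ signatures arise in the first configuration. At most $(\nu^3+1)^D=2^{O(LD)}$ arise in the second. Put $w=L/\Lambda\ge1$ and $D'=C\kappa$ for a large integer $C$. Then
\[
\frac{D'}{3\Lambda}\ge\frac{Cw}{3\log(2+w)}\ge(2+w)^{1/2},
\qquad\text{so}\qquad
\Big(\frac{3\Lambda}{D'}\Big)^{D'}\le2^{-CL/2}\le\delta .
\]
Hence $D=O(\kappa)$. In both cases the total time is $\poly(n,M,J)\,2^{O(L\kappa)}$, which is the stated bound.
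\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
Run the algorithm with $J=2$ for $L=1,2,\ldots$. Stop when the computed value of $\ln p(\hat\omega_1)-\ln p(\hat\omega_2)$ is at least $3\eps$. The true difference is then at least $5\eps/2>-\ln(1-\eps)$, so
\[
p_{(2)}\le p(\hat\omega_2)/(1-\eps)<p(\hat\omega_1).
\]
This certifies that $\hat\omega_1$ is the MAP pathway. Once $\eps\le\Delta/4$, Theorem~\ref{thm:upper} forces $\hat\omega_1$ to be the MAP pathway. The true difference is then at least $\Delta\ge4\eps$, so the procedure stops.
\end{proof}

\section{Posterior Covariance of the Sojourn Times}\label{s:cov}

Fix integers $K\ge2$ and $k\ge1$, put $d=2k$, and let $0<\Lambda\le d$. Define
\[
\xi_j=\frac{j\Lambda}{4d}\quad(1\le j\le d),\qquad
m=K(d+1),\qquad
\rho=\frac\Lambda{2Kd}\le\frac1{2K} .
\]
Let $X\in\mathbb R^{m+1}$ consist of $K$ copies of $\xi$, $K$ zeros and one entry equal to $\Lambda$.

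Give $\tau$ the density $e^{X^\top\tau}/G(X)$ with respect to the uniform law on the simplex. This is the law of the sojourn times given a pathway whose exit rates are $\Lambda-X_j$. Let $\tau^{(i)}\in\mathbb R^d$ be the coordinates that belong to the $i$th copy of $\xi$. Under this law, put
\[
g=E\tau^{(1)},\qquad
\Gamma_0=\operatorname{Var}(\tau^{(1)}),\qquad
\Gamma=\operatorname{Cov}(\tau^{(1)},\tau^{(2)}).
\]
The vectors $\tau^{(i)}$ are exchangeable. Hence $\Gamma$ is symmetric and is the cross-covariance of any two of them.

\begin{lemma}[Eigenvalues of the cross-covariance]\label{lem:cov}
At least $k$ eigenvalues of $\Gamma$ have absolute value at least $\rho^{72k}$.
\end{lemma}

\begin{proof}
For a list $y=(y_0,\ldots,y_N)$ and a large circle as contour, put
\begin{equation}\label{eq:Phi}
\Phi(y)=\frac1{2\pi\mathrm i}\oint\frac{e^z\,dz}{\prod_j(z-y_j)}
=\sum_{l\ge0}\frac{h_l(y)}{(N+l)!}=\frac{G(y)}{N!}.
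\end{equation}
The second equality follows from $\prod_j(z-y_j)^{-1}=\sum_lh_l(y)z^{-N-1-l}$. Differentiating in two distinct coordinates shows that $A=E\{\tau^{(1)}\tau^{(2)\top}\}$ has entries
\[
A_{jl}=\Phi(X,\xi_j,\xi_l)/\Phi(X).
\]
These entries are nonnegative and sum to at most $1$. So all singular values of $A$ are at most $1$. We now bound $|\det A|$ from below.

Let $\Pi(z)=\prod_{j=1}^d(z-\xi_j)$ and $U_{rj}=\xi_j^r/\Pi'(\xi_j)$ for $0\le r<d$. Then $\sum_jU_{rj}/(z-\xi_j)=z^r/\Pi(z)$. The Vandermonde formula gives
\[
|\det U|^{-1}=\prod_{j<l}(\xi_l-\xi_j)=\prod_{i=0}^{d-1}\Big(\frac\Lambda{4d}\Big)^i\,i! .
\]
Let $Y=(X,\xi,\xi)$, a list of $m+2d+1$ nonnegative numbers. Expanding as in Equation~\eqref{eq:Phi},
\[
\Phi(X)\,(UAU^\top)_{rs}
=\frac1{2\pi\mathrm i}\oint\frac{z^{r+s}e^z\,dz}{\prod_j(z-Y_j)}
=\sum_{l\ge0}\frac{h_l(Y)}{(m+2d+l-r-s)!}.
\]
Reverse the rows by writing $r=d-1-i$. Put $m_1=m+d+1$, and let $h_l=0$ for $l<0$. The $(i,s)$ entry becomes $\sum_{l\ge0}h_{l-i}(Y)/(m_1+l-s)!$. These series converge absolutely. By the Cauchy--Binet formula, the determinant of the resulting matrix is
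\begin{equation}\label{eq:cb}
\sum_{0\le l_0<\cdots<l_{d-1}}
\det\big[h_{l_j-i}(Y)\big]_{i,j}\;
\det\Big[\frac1{(m_1+l_j-s)!}\Big]_{j,s}.
\end{equation}

By the Jacobi--Trudi identity, the first determinant is the Schur polynomial in $Y$ for the partition with parts $l_j-j$. Schur polynomials have nonnegative coefficients \citep[Sections~I.3 and~I.5]{macdonald}, so this determinant is nonnegative. It equals $1$ when $l_j=j$ for all $j$.

The ratio $(m_1+l)!/(m_1+l-s)!$ is a monic polynomial of degree $s$ in $l$. So the second determinant equals
\[
\frac{\prod_{j<j'}(l_{j'}-l_j)}{\prod_j(m_1+l_j)!}>0 .
\]
Keeping only the term with $l_j=j$ shows that the sum~\eqref{eq:cb} is at least $\prod_{i<d}i!/(m_1+i)!$.

We have $\Phi(X)\le e^d/m!$, $m+2d\le3Kd$ and $i!\ge d^ie^{-d}$. Therefore
\begin{align*}
|\det A|
&\ge e^{-d^2}\prod_{i=0}^{d-1}\Big(\frac\Lambda{4d}\Big)^{2i}\,(i!)^3\,(3Kd)^{-(d+1+i)}\\
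&\ge e^{-4d^2}\Big(\frac\Lambda{4d}\Big)^{d^2}(3K)^{-2d^2}\,d^{-2d}
\ \ge\ \rho^{18d^2}.
\end{align*}
The second step uses $\sum_{i<d}\{3i-(d+1+i)\}=-2d$. The last step holds because each of $1/e$, $\Lambda/(4d)$, $1/(3K)$ and $d^{-1/d}$ is at least $\rho^2$.

Let $\sigma_1(A)\ge\cdots\ge\sigma_{2k}(A)$ be the singular values. They are at most $1$, so $\sigma_{k+1}(A)^k\ge|\det A|\ge\rho^{72k^2}$. Finally, $\Gamma=A-gg^\top$ differs from $A$ by a matrix of rank one. Hence $\sigma_k(\Gamma)\ge\sigma_{k+1}(A)\ge\rho^{72k}$.
\end{proof}

\section{Encoding Constraints in a Competing-Pathway Model}\label{s:embed}

An \emph{agreement instance} has $K\ge2$ blocks and $k\ge1$ channels. Each block has a nonempty list of options, and there are $T$ options in total. Each channel $c$ joins two distinct blocks, called its first and second blocks. Each option $o$ of either block carries a label $v_c(o)\in\{0,\ldots,2^B-1\}$. A \emph{selection} picks one option from every block. It is \emph{consistent} if the two selected labels agree on every channel.

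\begin{lemma}[Embedding]\label{lem:embed}
Given an agreement instance and a rational $\bar\Lambda>0$, one can construct in polynomial time a progressive model with $\Lambda\le\bar\Lambda$ whose pathways correspond bijectively to selections. Suppose that a consistent selection exists and that
\begin{equation}\label{eq:precision}
L\ge C_1\big\{B+k\log K+k\log(2+k/\bar\Lambda)\big\},
\end{equation}
where $C_1$ is an absolute constant. Then every pathway with $p(\omega)\ge(1-2^{-L})p_{(1)}$ corresponds to a consistent selection.
\end{lemma}

\begin{proof}
Use the notation of Section~\ref{s:cov} with $\Lambda=\min(\bar\Lambda,2k)$.

\emph{Step 1: one direction for each channel.} We compute rational vectors $w_1,\ldots,w_k\in\mathbb R^d$ and signs $e_1,\ldots,e_k\in\{-1,1\}$ such that
\begin{equation}\label{eq:w}
\|w_c\|_\infty\le2\rho^{-36k},\qquad
\big|w_c^\top\Gamma w_{c'}-e_c\mathbf 1(c=c')\big|\le\frac1{200\,k^24^B}.
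\end{equation}
To see that they exist, take $k$ orthonormal eigenvectors from Lemma~\ref{lem:cov}. Divide each by the square root of the absolute value of its eigenvalue, let $e_c$ be the sign of that eigenvalue, and round.

The computation takes polynomial time. By differentiating Equation~\eqref{eq:Phi}, the entries of $g$, $\Gamma_0$ and $\Gamma$ are expressed through ratios of values of $\Phi$. Since $\Lambda\le d$, the series gives them to $P$ binary places in time polynomial in $P$ and the input size. Each rotation of the classical Jacobi method multiplies the sum of squared off-diagonal entries by at most $1-2/\{d(d-1)\}$ \citep[Section~8.5]{gvl}. In polynomial time it therefore yields a rational matrix $O$ such that $O^\top O$ is within $2^{-P}$ of the identity and $O^\top\Gamma O$ is within $2^{-P}$ of a rational diagonal matrix, both in operator norm. Take $P\ge C\{B+k\log(1/\rho)\}$. By Weyl's inequality, $k$ of the diagonal entries have absolute value at least $\rho^{72k}/2$. Rescaling and rounding the corresponding columns of $O$ gives Equation~\eqref{eq:w}.

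\emph{Step 2: a vector and a penalty for each option.} For an option $o$ of block $i$, put
\[
y(o)=\sum_{c:\ i\text{ is the first block of }c}v_c(o)\,w_c
+\sum_{c:\ i\text{ is the second block of }c}e_c\,v_c(o)\,w_c .
\]
Then $\|y(o)\|_\infty\le R:=2k\,2^B\rho^{-36k}$. Let $\gamma$ be the largest power of two that is at most $1/(200R^3)$. Define
\[
\pi(o)=\gamma\,g^\top y(o)+\frac{\gamma^2}2\,y(o)^\top\Gamma_0\,y(o)
+\frac{\gamma^2}2\sum_{c\text{ meeting block }i}v_c(o)^2 .
\]
We have $\gamma R\le1/R\le\rho\le\Lambda/(4d)$ and $|\pi(o)|\le\gamma R+\gamma^2R^2\le1/100$.

\emph{Step 3: the model.} There are branching states $r_0=a,r_1,\ldots,r_{K-1}$, an absorbing target $r_K=b$, and a competing absorbing state $\partial$. For each option $o$ of block $i$, add a route from $r_{i-1}$ to $r_i$ through $d$ new states.

The intensity from $r_{i-1}$ into this route is a rational within a factor $e^{\pm\gamma^2/(100K)}$ of $\Lambda e^{-\pi(o)}/(2T)$. Every other transition along the route has intensity $\Lambda/2$. Intensities into $\partial$ are chosen so that every branching state has exit rate $\Lambda$, and the $j$th state on the route of $o$ has exit rate
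\[
\Lambda-\xi_j-\gamma\,y_j(o)\in[\Lambda/2,\Lambda].
\]
These intensities are nonnegative. Indeed, the entry intensities at a branching state sum to less than $\Lambda$, and the forward intensity at a route state is $\Lambda/2$. The model is progressive, and its pathways correspond bijectively to selections.

\emph{Step 4: the pathway probabilities.} Let $\omega$ correspond to the selection $(o_1,\ldots,o_K)$. Write $v_c$ and $v_c'$ for the two selected labels on channel $c$. The pathway has length $m$. Up to order, its vector in Equation~\eqref{eq:unif} is $X+\gamma y$, where $y$ equals $y(o_i)$ on the $i$th copy of $\xi$ and is zero elsewhere.

The derivatives of $s\mapsto\ln G(X+sy)$ are the cumulants of $y^\top\tau$ under a law on the simplex. Since $|y^\top\tau|\le R$, the third derivative is at most $8R^3$ in absolute value. By Taylor's theorem, $\ln G(X+\gamma y)$ is within $\tfrac43\gamma^3R^3\le\gamma^2/100$ of
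\[
\ln G(X)+\sum_i\Big\{\gamma\,g^\top y(o_i)+\frac{\gamma^2}2\,y(o_i)^\top\Gamma_0\,y(o_i)\Big\}
+\gamma^2\sum_{i<i'}y(o_i)^\top\Gamma\,y(o_{i'}).
\]
Expanding the last sum gives at most $2k^2$ products, one for each pair of channel ends in different blocks. By Equation~\eqref{eq:w}, this sum is within $1/100$ of $\sum_cv_cv_c'$.

Also, $\ln W(\omega)$ is within $\gamma^2/100$ of a constant minus $\sum_i\pi(o_i)$. The penalties cancel the terms in braces and contribute $-\frac{\gamma^2}2\sum_c(v_c^2+v_c'^2)$. Hence, for a number $\ell_0$ that does not depend on $\omega$,
\begin{equation}\label{eq:quadratic}
\Big|\ln p(\omega)-\ell_0+\frac{\gamma^2}2\sum_{c=1}^k(v_c-v_c')^2\Big|\le\frac{3\gamma^2}{100}.
\end{equation}

Suppose that a consistent selection exists. The labels are integers, so Equation~\eqref{eq:quadratic} shows that every inconsistent selection has
\[
p(\omega)\le e^{-0.44\gamma^2}p_{(1)}<(1-\gamma^2/4)\,p_{(1)} .
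\]
Finally, $\log(4/\gamma^2)\le C\{B+k\log(1/\rho)\}$ and $1/\rho=2K\max(1,2k/\bar\Lambda)$. For large $C_1$, Equation~\eqref{eq:precision} therefore implies $2^{-L}\le\gamma^2/4$.
\end{proof}

\section{Lower Bounds}\label{s:lower}

Split the clauses of a 3-CNF formula into blocks. Let the options of a block be the assignments to its variables that satisfy all its clauses. If some block has no option, the formula is unsatisfiable. Otherwise, join every pair of blocks by channels whose labels together list the values of the variables they share, padded with zeros. A consistent selection exists if and only if the formula is satisfiable.

\subsection{Hardness of exact decoding}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
For a formula with $N\ge2$ clauses, use one block for each clause and one channel with $B=3$ for each pair of clauses. Lemma~\ref{lem:embed} constructs a model in polynomial time. Any MAP pathway of this model is consistent if and only if the formula is satisfiable. This proves NP-hardness.

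For the second claim, consider a graph on $N$ vertices colored with $r\ge3$ colors. Deciding whether it has a clique with one vertex of each color is W[1]-hard with parameter $r$ \citep[Chapter~13]{cygan}. Use one block for each pair of colors. Its options are the edges between those two colors; if there are none, there is no such clique. Join any two blocks that share a color by a channel whose label is the endpoint of that color. Consistent selections are exactly the required cliques.

Here $B=\lceil\log N\rceil$, while $K$ and $k$ depend only on $r$. So Equation~\eqref{eq:precision} holds for some $L\le C_1\log N+f(r)$, with $f$ computable. A decoder with running time $\poly(n,1/\eps)$ would solve the clique problem in time $f'(r)N^{O(1)}$ for a computable $f'$. This would give $\mathrm{FPT}=\mathrm W[1]$.
\end{proof}

\subsection{Optimality of the exponent}

\begin{proof}[Proof of Theorem~\ref{thm:eth}]
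Put $\ell_L=\log(2+L/\Lambda_L)\ge1$ and $H_L=L^2/\ell_L$. Since $\Lambda_L\ge\Lambda_1$, we have $L/\ell_L\to\infty$, and therefore $L\kappa(\Lambda_L,L)\sim H_L$. Since $\Lambda_{L+1}\le2\Lambda_L$, we have $\ell_{L+1}\ge\ell_L/2$, and therefore $H_{L+1}\le8H_L$.

Suppose that a decoder with running time $n^{O(1)}2^{o(H_L)}$ exists. Fix an integer $K\ge2$ and an integer
\[
C_K\ge\max\{6K^2,\ C_1(3+\log K)\}.
\]
Given a formula with $N$ clauses, let $L$ be the least integer with $H_L\ge C_K^3N$. For large $N$, we have $L\le H_L\le8C_K^3N$.

Split the clauses into $K$ blocks of at most $\lceil N/K\rceil$ clauses each. Then $T\le K2^{3\lceil N/K\rceil}$. Put $B=\lceil L/C_K\rceil$ and use $\lceil3N/B\rceil$ channels for each pair of blocks. This is enough, because the formula has at most $3N$ variables. For large $N$,
\[
k\le K^2\Big(\frac{3C_KN}L+1\Big)
\le K^2\Big(\frac{3L}{C_K^2\ell_L}+1\Big)
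\le\frac L{C_K\ell_L}.
\]
In particular $k\le L$, so
\[
B+k\log K+k\log(2+k/\Lambda_L)
\le\frac{2L}{C_K}+\frac{L\log K}{C_K}+\frac L{C_K}
\le\frac L{C_1}.
\]
Thus Equation~\eqref{eq:precision} holds with $\bar\Lambda=\Lambda_L$. By Lemma~\ref{lem:embed}, we can decide satisfiability by decoding the constructed model with accuracy $2^{-L}$ and checking whether the result is consistent.

The model is constructed in time $T^{O(1)}\poly(N)$. The whole procedure therefore takes time
\[
T^{O(1)}\poly(N)\,2^{o(H_L)}\le2^{C'N/K+o(N)},
\]
where $C'$ depends on the decoder but not on $K$. Choosing $K>C'/c_0$ contradicts the ETH.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Cygan et~al.(2015)]{cygan}
Cygan, M., Fomin, F.~V., Kowalik, {\L}., Lokshtanov, D., Marx, D., Pilipczuk, M., Pilipczuk, M., and Saurabh, S. (2015). \emph{Parameterized Algorithms}. Springer.

\bibitem[Daniels(1954)]{daniels}
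Daniels, H.~E. (1954). Saddlepoint approximations in statistics. \emph{Annals of Mathematical Statistics}, 25:631--650.

\bibitem[Daskalakis and Papadimitriou(2015)]{dp}
Daskalakis, C. and Papadimitriou, C. (2015). Sparse covers for sums of indicators. \emph{Probability Theory and Related Fields}, 162:679--705.

\bibitem[De(2018)]{de}
De, A. (2018). Boolean function analysis meets stochastic optimization: an approximation scheme for stochastic knapsack. In \emph{Proceedings of SODA}. arXiv:1712.00918.

\bibitem[Diakonikolas et~al.(2016)]{dks}
Diakonikolas, I., Kane, D.~M., and Stewart, A. (2016). Optimal learning via the Fourier transform for sums of independent integer random variables. In \emph{Proceedings of COLT}.

\bibitem[Golub and Van~Loan(2013)]{gvl}
Golub, G.~H. and Van~Loan, C.~F. (2013). \emph{Matrix Computations}, 4th edition. Johns Hopkins University Press.

\bibitem[Grinberg and Perkins(2015)]{grinberg}
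Grinberg, Y. and Perkins, T.~J. (2015). State sequence analysis in hidden Markov models. In \emph{Proceedings of UAI}.

\bibitem[Impagliazzo et~al.(2001)]{ipz}
Impagliazzo, R., Paturi, R., and Zane, F. (2001). Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences}, 63:512--530.

\bibitem[Jackson(2011)]{jackson}
Jackson, C.~H. (2011). Multi-state models for panel data: the msm package for R. \emph{Journal of Statistical Software}, 38(8).

\bibitem[Kalbfleisch and Lawless(1985)]{kl}
Kalbfleisch, J.~D. and Lawless, J.~F. (1985). The analysis of panel data under a Markov assumption. \emph{Journal of the American Statistical Association}, 80:863--871.

\bibitem[Karlin(1968)]{karlin}
Karlin, S. (1968). \emph{Total Positivity}, Volume~I. Stanford University Press.

\bibitem[Levin et~al.(2012)]{levin}
Levin, P., Lefebvre, J., and Perkins, T.~J. (2012). What do molecules do when we are not looking? State sequence analysis for stochastic chemical systems. \emph{Journal of the Royal Society Interface}, 9:3411--3425.

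\bibitem[Li and Deshpande(2011)]{ld}
Li, J. and Deshpande, A. (2011). Maximizing expected utility for stochastic combinatorial optimization problems. In \emph{Proceedings of FOCS}. arXiv:1012.3189.

\bibitem[Liu et~al.(2021)]{liu}
Liu, Y.-Y., Moreno, A., Xu, M.~A., Li, S., McDaniel, J.~C., Brady, N.~C., Rozga, A., Li, F., Song, L., and Rehg, J.~M. (2021). Efficient learning and decoding of the continuous-time hidden Markov model for disease progression modeling. arXiv:2110.13998.

\bibitem[Lov\'asz and Vempala(2007)]{lv}
Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures and Algorithms}, 30:307--358.

\bibitem[Lyngs{\o} and Pedersen(2002)]{lyngso}
Lyngs{\o}, R.~B. and Pedersen, C.~N.~S. (2002). The consensus string problem and the complexity of comparing hidden Markov models. \emph{Journal of Computer and System Sciences}, 65:545--569.

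\bibitem[Macdonald(1995)]{macdonald}
Macdonald, I.~G. (1995). \emph{Symmetric Functions and Hall Polynomials}, 2nd edition. Oxford University Press.

\bibitem[Perkins(2009)]{perkins}
Perkins, T.~J. (2009). Maximum likelihood trajectories for continuous-time Markov chains. In \emph{Advances in Neural Information Processing Systems}, 22.

\bibitem[Servedio(2007)]{servedio}
Servedio, R.~A. (2007). Every linear threshold function has a low-weight approximator. \emph{Computational Complexity}, 16:180--209.

\bibitem[Zhu(2026)]{zhu}
Zhu, Y. (2026). Deterministic uniformization for estimation and latent trajectory inference in interval-censored multistate transition models. arXiv:2611.04212.

\end{thebibliography}

\end{document}
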